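\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\takeaway}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Conclusion:} #1}}\par\medskip}

\title{Adam beyond Finite Variance:\\ A Jump SDE and a Distribution-Free Scaling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The rigorous SDE models of Adam, and the batch size scaling rules derived from them, assume light-tailed gradient noise. We remove this assumption. Consider two runs of AdamW that read the same data with different batch sizes, with hyperparameters related by the square-root rule. We prove that they stay within $h^{1/2-o(1)}$ of each other, where $h=-\log\beta_2$ at the larger batch size. The bound is pathwise, does not depend on the dimension, and requires neither convexity nor any moment of positive order. The exponent $1/2$ is optimal. The common limit is a jump SDE in which the second moment is driven by the quadratic variation of the gradient process. For Adam, this answers an open problem of Malladi et al.\ (2022). We then compute the stationary distribution on quadratics under symmetric noise of any tail index. At equal speed, Adam's asymptotic loss exceeds that of SGD by at most an explicit sharp factor, which is below $1.002$ for the default parameters. Under stable noise the loss depends polynomially on $1-\beta_2$, and this forces $1-\beta_2$ to scale linearly with the batch size.
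\end{abstract}

\section{Introduction}

Adam \citep{kb} and AdamW \citep{lh} are the standard optimizers for large neural networks. They are often studied through stochastic differential equations (SDEs), which yield stationary distributions and rules for changing the hyperparameters with the batch size $B$ \citep{malladi,comp}. These SDEs are written in terms of the covariance of the gradient noise. Yet a common explanation of Adam's success is that the noise is heavy-tailed \citep{zhang}, in which case the covariance need not exist.

This leaves three questions. First, what is the SDE of Adam under heavy-tailed noise, and does its scaling rule survive? \citet[Sections 2.4 and 5]{malladi} state the first part as an open problem and leave the second to future work. \citet{comp} handle infinite variance for SignSGD only. Second, how should the momentum parameters scale? The first of these papers proposes $1-\beta_i\propto B$, and the second proposes $1-\beta_i\propto\sqrt B$. Third, how much can Adam gain or lose against SGD on a given noise distribution?

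Our starting point is that Adam records only discounted sums of gradients and of their squares. Grouping samples into batches leaves the first sum almost unchanged. It leaves the second almost unchanged too, because cross terms between small gradients average out and two outliers rarely share a batch. Turning this into a theorem is delicate: neither sum need have any moment, and the errors feed back into the iterates. We control both effects through Adam's own normalization.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that the square-root rule preserves the whole trajectory of AdamW, with a non-asymptotic and dimension-free error (Theorem~\ref{thm:rule}). The loss may be non-convex. The noise may be state-dependent, skewed, sparse, or without a mean.
\item We derive the L\'evy-driven SDE of AdamW, with an invariance principle and a pathwise approximation guarantee (Theorem~\ref{thm:sde}).
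\item We find the small-step stationary distribution on quadratics for fixed $\beta_1\le\beta_2$ (Theorem~\ref{thm:stat}), and the exact worst-case efficiency of Adam relative to SGD over symmetric noise laws (Theorem~\ref{thm:eff}).
\item Under stable noise, we show that $\eta\propto\sqrt B$ and $1-\beta_2\propto B$ are necessary to preserve both loss and speed (Theorem~\ref{thm:stable}).
\end{enumerate}

\section{Related work}

\paragraph{SDE approximations and scaling rules.}
Building on \citet{li17}, \citet{malladi} proved weak approximation theorems for RMSprop and Adam and deduced the square-root rule. They assume low skewness and moments of all orders, and they do not track the dimension. \citet{comp} added weight decay and proposed the scaling $\theta\propto\sqrt B$. The rule in Definition~\ref{def:rule} combines these two prescriptions; our contribution is its range of validity. \citet{hilton} studied batch size invariance, and \citet{marek} found empirically that the half-life of $\beta_2$ should be fixed in tokens. \citet{wa} modified Adam to square micro-batch gradients before averaging them, and a statistic of this kind is an intermediate object in our proof. \citet{zhou} proposed a L\'evy SDE for Adam without an approximation guarantee. For SGD, heavy-tailed scaling rules and limits are known \citep{li21,gks}. Recent continuous-time treatments of Adam \citep{nystrom,thesis} are driven by Brownian motion.

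\paragraph{Influence of noise on convergence.}
Recent work studies worst-case rates of Adam under a moment bound \citep{yu,pang,jin}, and its high-probability advantage over SGD \citep{jlz}. These results bound gradient norms and do not identify the dynamics. \citet{dj} introduced the mean vector field of Adam at fixed $\beta_1,\beta_2$, whose linearization is our matrix $A$. \citet{ddjw} showed that asymmetric noise biases its zero, which is why Section~\ref{sec:stat} assumes symmetry. Theorem~\ref{thm:eff} is modelled on the bound of \citet{hl} for the efficiency of the Wilcoxon test relative to the $t$-test.

\section{Formal statements \& insights: the SDEs}

This section states the results and sketches the arguments. Complete proofs are in the appendices.

\paragraph{Assumptions and notation.}
Operations on vectors are coordinate-wise, and $|\cdot|$ is the Euclidean norm. The samples $z_1,z_2,\dots$ are i.i.d., and $g(x,z)\in\R^d$ is the gradient of one sample. The $k$-th batch is $I_k=\{(k-1)B+1,\dots,kB\}$, and $G_k=\sum_{j\in I_k}g(x_{k-1},z_j)$. AdamW is
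\begin{equation}\label{eq:adam}
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)\frac{G_k}B,\qquad
v_k=\beta_2v_{k-1}+(1-\beta_2)\frac{G_k^2}{B^2},\\
x_k=x_{k-1}-\eta_k\Big(\frac{m_k}{\sqrt{v_k+\epsilon^2}}+\theta x_{k-1}\Big).
\end{gathered}
\end{equation}
We place $\epsilon$ under the root and omit bias correction; see Appendix~\ref{app:lim}. We write $\tau(a)=\max(-1,\min(a,1))$ and
\[
\varrho(a,b)=|a-b|\,\frac{\log(1+u)}{u}\quad\text{with }u=|a|\vee|b|,\qquad \varrho(0,0)=0 .
\]
Thus $\varrho(a,b)\le|a-b|$ and $\varrho(a,0)=\log(1+|a|)$.

\subsection{The scaling rule}

\begin{definition}[Square-root rule]\label{def:rule}
Fix a memory length of $N$ samples, a ratio $r>1/2$, a schedule $\gamma:[0,T]\to[0,\infty)$ extended by zero, $\lambda\ge0$, and $\epsilon_0\in[0,\infty)^d$. For a batch size $B\le N$, let $h=B/N$ and $\gamma_k=\int_{(k-1)h}^{kh}\gamma$, and set
\begin{gather*}
\beta_1=e^{-rh},\qquad \beta_2=e^{-h},\qquad \epsilon=\frac{\epsilon_0\sqrt{1-\beta_2}}{B},\\
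\eta_k=\frac{\gamma_k\sqrt{1-\beta_2}}{1-\beta_1},\qquad \theta=\frac{\lambda(1-\beta_1)}{\sqrt{1-\beta_2}}.
\end{gather*}
\end{definition}

For small $h$ this says that $\eta,\theta\propto\sqrt B$, that $1-\beta_i\propto B$, and that $\epsilon\propto1/\sqrt B$. The condition $r>1/2$ is the usual $\beta_1^2<\beta_2$. With $M_k=Bm_k/(1-\beta_1)$ and $V_k=B^2v_k/(1-\beta_2)$, Eq.~\eqref{eq:adam} becomes
\begin{equation}\label{eq:norm}
M_k=e^{-rh}M_{k-1}+G_k,\qquad V_k=e^{-h}V_{k-1}+G_k^2,\qquad x_k=x_{k-1}-\gamma_k(U_k+\lambda x_{k-1}),
\end{equation}
where $U_k=M_k/\sqrt{V_k+\epsilon_0^2}$. We measure time in units of $N$ samples and interpolate the iterates by
\[
X^B_t=x_0-\int_0^t\gamma(s)\big(U_{\lceil s/h\rceil}+\lambda x_{\lceil s/h\rceil-1}\big)\,ds,\qquad\text{so that } X^B_{kh}=x_k .
\]

The iterates do not change if one coordinate of $(g,M_0,\sqrt{V_0},\epsilon_0)$ is multiplied by a positive number. We state the assumptions in units in which the gradient accumulated over $N$ samples is of order one.

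\begin{assumption}[Gradients]\label{ass:g}
There is $K\ge1$ such that, for all $x,y\in\R^d$ and all coordinates $i$,
\begin{align*}
N\,\E\log^2(1+|g_i(x,z)|)&\le K, & N\,|\E\,\tau(g_i(x,z))|&\le K,\\
N\sum_i\E\,\varrho\big(g_i(x,z),g_i(y,z)\big)^2&\le K|x-y|^2, & N\,\big|\E[\tau(g(x,z))-\tau(g(y,z))]\big|&\le K|x-y| .
\end{align*}
\end{assumption}

\begin{lemma}\label{lem:ex}
Assumption~\ref{ass:g} holds, with a constant depending only on $K$, in both of the following cases.
\begin{enumerate}
\item[(a)] (Finite variance.) Its four inequalities hold with $\log(1+|a|)$, $\tau(a)$ and $\varrho(a,b)$ replaced by $|a|$, $a$ and $|a-b|$.
\item[(b)] (Heavy tails.) $g_i(x,\xi)=b_i(x)/N+\sigma_i(x)\xi_i$ with $N\ge2K$, where $b,\sigma:\R^d\to\R^d$ are $K$-Lipschitz, $|b_i|\le K$, $1/K\le\sigma_i\le K$, $N\E\log^2(1+|\xi_i|)\le K$, and $N|\E\tau(\xi_i)|\le K$.
\end{enumerate}
\end{lemma}

By dominated convergence, every law with a finite $\log^2$ moment meets the two conditions on $\xi_i$ after rescaling. The coordinates of the noise may be arbitrarily dependent.

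\begin{assumption}[Runs]\label{ass:run}
Both runs start from the same deterministic $(x_0,M_0,V_0)$, with $|x_0|\le K\sqrt d$ and $|M_{0,i}|\le K(1\vee\sqrt{V_{0,i}})$. Moreover $\lambda\le K$, $\int_0^T\gamma\le K$, and $\int_t^{t+u}\gamma\le K\sqrt u$ for all $t,u\ge0$. Each coordinate $i$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\epsilon_{0,i}^2+e^{-T-1}V_{0,i}\ge1$;
\item[(b)] $V_{0,i}\ge e$, and $\PP\big(|\sum_{j\le B}g_i(x,z_j)|^2\ge16B/N\big)\ge\frac12$ for all $x$ and both batch sizes.
\end{enumerate}
\end{assumption}

Case (a) covers a cold start with $\epsilon_0\ge1$, and a warm start with $\epsilon=0$. Case (b) allows $\epsilon=0$ on any horizon. It holds, for instance, if $g_i$ has an independent Gaussian component of variance $36/N$.

\begin{theorem}[Batch size invariance]\label{thm:rule}
Let $1\le B'\le B\le N$ and $h=B/N$. Run AdamW with batch sizes $B$ and $B'$ on the same samples, following Definition~\ref{def:rule}. Under Assumptions~\ref{ass:g} and~\ref{ass:run},
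\begin{equation}\label{eq:main}
\Big(\frac1d\sum_{i=1}^d\E\sup_{t\le T}\big|X^B_{t,i}-X^{B'}_{t,i}\big|^2\Big)^{1/2}\le\sqrt h\,\exp\Big(C\sqrt{\log(e/h)}\Big),
\end{equation}
where $C$ depends only on $K$ and $r$. The exponent $1/2$ of $h$ cannot be improved.
\end{theorem}

\begin{proof}[Proof idea]
We compare $U_k$ with the ratio obtained by squaring each sample separately. Both ratios have sub-Gaussian tails, and they differ by about $\sqrt h$. The second ratio is almost Lipschitz in the query points, because an outlier that amplifies a perturbation enlarges the denominator as well. Gr\"onwall's inequality closes the loop. No union bound over coordinates or steps is taken.
\end{proof}

\noindent\textbf{Remark:} \citet{malladi} obtain an error of order $h$ for expectations of test functions. Eq.~\eqref{eq:main} instead compares the trajectories themselves. To our knowledge, a dimension-free bound of this kind is new even for Gaussian noise.

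\takeaway{Averaging $B$ samples of $\alpha$-stable noise shrinks it by $B^{1/\alpha-1}$ rather than $B^{-1/2}$. Even so, the scaling rule of AdamW does not depend on $\alpha$, and one can apply it without knowing the tails of the noise.}

\subsection{AdamW SDE}

Let $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times q}$ be bounded and Lipschitz, for example $b=\nabla f$. Let $L$ be a L\'evy process in $\R^q$. Consider
\begin{equation}\label{eq:sde}
\begin{aligned}
d\mathcal G_t&=b(X_t)\,dt+\sigma(X_t)\,dL_t, &\qquad dM_t&=-rM_t\,dt+d\mathcal G_t,\\
dX_t&=-\gamma(t)\Big(\frac{M_t}{\sqrt{V_t+\epsilon_0^2}}+\lambda X_t\Big)dt, & dV_t&=-V_t\,dt+d[\mathcal G]_t,
\end{aligned}
\end{equation}
where $[\mathcal G]$ is the coordinate-wise quadratic variation.

\begin{theorem}[Jump SDE]\label{thm:sde}
Let $g(x,\xi)=b(x)/N+\sigma(x)\xi$. Fix $r$, $\lambda$, $\epsilon_0$, an integrable $\gamma$, and an initial state with $\epsilon_0^2+V_0>0$ in each coordinate. Then Eq.~\eqref{eq:sde} has a unique solution, and the following hold.
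\begin{enumerate}
\item For each $N$, let the samples $\xi^N_j$ be i.i.d., and suppose that $\sum_{j\le N}\xi_j^N\to L_1$ in law. If $B_N/N\to0$, then $X^{B_N}\to X$ in law in $C([0,T],\R^d)$.
\item Let $\xi_j=L_{j/N}-L_{(j-1)/N}$, where $\E\log^2(1+|L_{t,i}|)\le Kt$ and $|\E\tau(L_{t,i})|\le Kt$ for $t\le1$. Let $\sigma$ be diagonal, let $b,\sigma,N$ be as in Lemma~\ref{lem:ex}(b), and let Assumption~\ref{ass:run} hold with case (a). Then Eq.~\eqref{eq:main} holds with $X$ in place of $X^{B'}$.
\end{enumerate}
\end{theorem}

The first part has no moment assumption. By the L\'evy--It\^o decomposition, the condition on $L$ in the second part holds for some $K$ whenever the L\'evy measure integrates $\log^2(1+|u|)$. This includes Gaussian, stable and Student's $t$ noise.

\medskip
\noindent\textbf{Remark:} If $L$ is a Brownian motion, then $d[\mathcal G]=\diag(\sigma\sigma^\top)\,dt$. Up to conventions, we recover the SDE of \citet{malladi}. In general, a jump $J$ of $M$ comes with a jump $J^2$ of $V$. As $|J|\to\infty$, the ratio $M/\sqrt V$ at time $s$ after the jump tends to $\pm e^{-(r-1/2)s}$.

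\takeaway{Under heavy tails, quadratic variation takes the place of the covariance. The moments jump while the parameters move continuously, and a huge outlier causes a bounded displacement followed by a stall. This differs from the model of \citet{zhou}, in which a stable process drives the parameters directly.}

\subsection{Stationary distribution}\label{sec:stat}

As in \citet{comp}, we now take $f(x)=\frac12x^\top Hx$ with $H$ symmetric and positive definite. The batch gradient is $G_k/B=Hx_{k-1}+\xi_k$. The $\xi_k$ are i.i.d., have the same law as $-\xi_k$, and satisfy $\E|\xi_k|^p<\infty$ for some $p\in(0,1]$. We fix $0\le\beta_1\le\beta_2<1$, $\epsilon>0$, $\theta\ge0$ and $x_0$, start from $m_0=v_0=0$, and use a constant step $\eta$. The case $\beta_1=0$ is RMSprop(W).

Extend $(\xi_k)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Let $a_j=(1-\beta_1)\beta_1^j$ and $w_j=(1-\beta_2)\beta_2^j$ for $j\ge0$, and define
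\begin{gather*}
\bar v_k=\sum_jw_j\xi_{k-j}^2,\qquad P_k=\sqrt{\bar v_k+\epsilon^2},\qquad \zeta_k=\xi_k\sum_j\frac{a_j}{P_{k+j}},\\
A=\diag\,\E\Big[\frac1{P_0}-\frac{\sum_ja_jw_j\xi_{-j}^2}{P_0^3}\Big],\qquad \Gamma=\E\,\zeta_0\zeta_0^\top .
\end{gather*}
The diagonal entries $A_i$ are positive, and $\zeta_0$ is bounded.

\begin{theorem}\label{thm:stat}
Let $Z$ be the stationary solution of $dZ_t=-(AH+\theta I)Z_t\,dt+\Gamma^{1/2}dW_t$. For all $t_1,\dots,t_n\ge0$ and every continuous $\psi$ of polynomial growth,
\[
\lim_{\eta\to0}\limsup_{k\to\infty}\Big|\E\psi\big((x_{k+\lfloor t_l/\eta\rfloor}/\sqrt\eta)_{l\le n}\big)-\E\psi\big((Z_{t_l})_{l\le n}\big)\Big|=0 .
\]
In particular, for $\theta=0$ the asymptotic expected loss is $\mathcal L_{\rm Adam}+o(\eta)$, where
\[
\mathcal L_{\rm Adam}=\frac\eta4\sum_i\frac{\Gamma_{ii}}{A_i}.
\]
\end{theorem}

Replacing $A$ by $\Sigma^{-1/2}$ and $\Gamma$ by $I$ gives the formulas of \citet{comp} for diagonal noise covariance $\Sigma$.

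Any optimizer can lower its asymptotic loss by moving more slowly, so we compare optimizers at equal speed. For $\theta=0$, the preconditioned SGD $x_k=x_{k-1}-\eta A(Hx_{k-1}+\xi_k)$ has the same drift $AH$ as Adam. It is plain SGD when the noise coordinates have the same law. With $\sigma_i^2=\E\xi_{0,i}^2$, its asymptotic loss to leading order is $\mathcal L_{\rm SGD}=\frac\eta4\sum_iA_i\sigma_i^2$, which is infinite if some $\sigma_i$ is.

\begin{theorem}[Sharp efficiency bound]\label{thm:eff}
Let $\theta=0$ and $\beta_2>0$. For every $H$, every $\epsilon>0$ and every noise law as above,
\[
\mathcal L_{\rm Adam}\le\frac{\mathcal L_{\rm SGD}}{\kappa^2},\qquad\kappa=1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.
\]
The constant is optimal: it is approached by noise with coordinates $\pm1$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}[Proof idea]
The variables $\bar v_0$ and $\bar v_{-\ell}$ have the same law. A rearrangement inequality then limits the share of the denominator that recent gradients can hold. This bounds $\Gamma_{ii}$ from above and $A_i$ from below.
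\end{proof}

\takeaway{At equal speed and under symmetric noise, Adam loses less than $0.2\%$ to SGD for $(\beta_1,\beta_2)=(0.9,0.999)$, and less than $7.3\%$ for $(0.9,0.95)$. Its gain is infinite when the variance is.}

\subsubsection{Heavy-tailed noise}

Suppose that each coordinate of the per-sample noise is symmetric $\alpha$-stable with scale $\sigma$, where $0<\alpha<2$. The batch noise then has scale $\sigma B^{1/\alpha-1}$, and all $A_i$ are equal. We call $\mathcal S=\eta A_1/B$ the speed per sample: an eigendirection of $H$ relaxes at $\mathcal S$ times its eigenvalue.

\begin{theorem}\label{thm:stable}
There is $h_\alpha>0$ with the following property. Let $\theta=0$, $1-\beta_2\le h_\alpha$, and
\[
0<\epsilon\le\sigma_{\rm eff}:=\sigma B^{1/\alpha-1}(1-\beta_2)^{1/2-1/\alpha}.
\]
Then, up to constants depending only on $\alpha$, we have $A_i\asymp1/\sigma_{\rm eff}$ and $\Gamma_{ii}\asymp1$. Hence
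\[
\mathcal L_{\rm Adam}\asymp d\,\eta\,\sigma_{\rm eff},\qquad
\mathcal L_{\rm Adam}\,\mathcal S\asymp\frac{d\,\eta^2}B,\qquad
\frac{\mathcal L_{\rm Adam}}{\mathcal S}\asymp d\,\sigma^2\Big(\frac B{1-\beta_2}\Big)^{2/\alpha-1}.
\]
In this range, a scaling rule preserves both $\mathcal L_{\rm Adam}$ and $\mathcal S$ up to constant factors if and only if it preserves $\eta/\sqrt B$ and $(1-\beta_2)/B$ up to constant factors.
\end{theorem}

\noindent\textbf{Remark:} There are two consequences.
\begin{enumerate}
\item Multiply $B$ by $\delta$, and multiply $\eta$ and $1-\beta_2$ by $\sqrt\delta$, as in \citet{comp}. The loss then grows by a factor of order $\delta^{(2-\alpha)/(4\alpha)}$. The exponent vanishes at $\alpha=2$, which agrees with their finite-variance analysis. Their language model experiments fix the number of steps rather than the data, so they test a different question.
\item For $\beta_1=\beta_2=0$ and $\epsilon\to0$, the update becomes that of SignSGD. Here $\Gamma_{ii}\to1$ and $A_i$ tends to twice the noise density at zero, so $\mathcal L/\mathcal S\asymp d\sigma^2B^{2/\alpha-1}$. No learning rate makes this independent of $B$. At equal speed and batch size, however, Adam's loss is larger by a factor of order $(1-\beta_2)^{1-2/\alpha}$.
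\end{enumerate}

\takeaway{Under stable noise, the trade-off between loss and speed is set by the number of samples $B/(1-\beta_2)$ that the second moment remembers. A scaling rule must keep this number fixed.}

\section{Conclusion}

The square-root rule for AdamW does not depend on a Gaussian approximation. It holds along trajectories, in any dimension, and under a logarithmic moment condition. The underlying continuous-time model is driven by the gradient process and its quadratic variation. Near a minimum with symmetric noise, the iterates are asymptotically Gaussian for every tail index, and Adam is at worst slightly less efficient than SGD for the usual parameters. Heavy tails also determine the scaling of $\beta_2$, which the finite-variance asymptotic loss leaves open.

\paragraph{Future work.}
Two natural next steps are a version of Theorem~\ref{thm:rule} that is uniform in $r$, and so includes RMSprop, and an analogue for matrix preconditioners.

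\appendix

\section{Formal derivation -- scaling rule}

In this appendix, $C$ depends only on $K$ and $r$, and $R=\sqrt{\log(e/h)}$. For a random vector $Y$ we write $\|Y\|=(\E|Y|^2/d)^{1/2}$.

\subsection{Technical results}

We call a real random variable $Z$ \emph{sub-Gaussian} if $\E e^{Z^2/C}\le C$. Splitting on the event $\{|Z|>CR\}$ gives
\begin{equation}\label{eq:ZY}
\E Z^2Y^2\le CR^2\,\E Y^2+Ch\qquad\text{if $Z$ is sub-Gaussian and }0\le Y\le2 .
\end{equation}
The functions $\log(1+u)$ and $u/\log(1+u)$ are increasing, and $1+e^{s/2}\ge2e^{s/4}$. Hence, for $s,u\ge0$,
\begin{equation}\label{eq:log}
\min(1,e^{-s/2}u)\le\frac{\log(1+u)}{\log(1+e^{s/2})}\le\frac{4\log(1+u)}{1+s}.
\end{equation}
Taking $s=0$ gives $N\E\tau(g_i)^2\le C$ and $N\PP(|g_i|>1)\le C$, as well as
\[
|\tau(a)-\tau(b)|\le\frac{2|a-b|}{1\vee|a|\vee|b|}\le8\varrho(a,b).
\]

We mostly work in one coordinate and drop its index. We split a gradient as $g_j=p_j+o_j$ with $p_j=\tau(g_j)$. We call $g_j$ an \emph{outlier} if $|g_j|>1$, and write $\one_j$ for the indicator of this event. Thus $|o_j|\le|g_j|\one_j$.

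Let $D(V)=\sqrt{(V+\epsilon_0^2)\vee1}$ and $\Psi(M,V)=M/D(V)$. For two pairs $(M,V)$ and $(M',V')$,
\begin{equation}\label{eq:D}
D\ge1\vee\sqrt V,\qquad |D-D'|\le|\sqrt V-\sqrt{V'}|,\qquad\frac{|D-D'|}{D\vee D'}\le\min\Big(1,\frac{|V-V'|}{1\vee V'}\Big).
\end{equation}
The identity $\Psi-\Psi'=(M-M'+\Psi'(D'-D))/D$ and its mirror image give
\begin{equation}\label{eq:ratio}
|\Psi-\Psi'|\le\frac{|M-M'|+(|\Psi|\vee|\Psi'|)\,|D-D'|}{D\vee D'} .
\end{equation}

\begin{lemma}[Self-normalization]\label{lem:sn}
Let $N\ge1$ be real. Let $g_1,\dots,g_n$ be adapted, with $\E[p_j^2\mid\mathcal F_{j-1}]\le C/N$ and $|\E[p_j\mid\mathcal F_{j-1}]|\le C/N$. Let $s_j\ge0$ and $c_j$ be deterministic, with $|s_j-(n-j)/N|\le1$ and $|c_j|\le e^{-rs_j}$. Then the following variables are sub-Gaussian:
\[
Z=\frac{\sum_jc_jg_j}{1\vee(\sum_je^{-s_j}g_j^2)^{1/2}},\qquad Z^{\rm out}=\Big(\sum_je^{-(2r-1)s_j}\one_j\Big)^{1/2}.
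\]
\end{lemma}

\begin{proof}
Let $S=\sum c_jp_j$ and $Q=\sum c_j^2p_j^2$. Since $e^y\le1+2y$ on $[0,1]$ and $\one_j\le p_j^2$, successive conditioning gives $\E\exp((Z^{\rm out})^2)\le C$ and $\E e^Q\le C$. By Cauchy--Schwarz, $|\sum c_jo_j|\le Z^{\rm out}(\sum e^{-s_j}g_j^2)^{1/2}$. Also $Q\le\sum e^{-s_j}g_j^2$. So it remains to treat $S/\sqrt{1\vee Q}$.

We use the method of mixtures \citep{dkl}. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Successive conditioning gives, for every real $t$,
\[
\E e^{tS-t^2Q/2}\le e^{C|t|+Ct^2}\le e^{C_1+C_1t^2/2}.
\]
Multiply by $e^{-C_1t^2/2}$ and integrate over a standard Gaussian $t$. With $\bar Q=Q+C_1+1$, this gives $\E[\bar Q^{-1/2}e^{S^2/(2\bar Q)}]\le e^{C_1}$. By Cauchy--Schwarz, $\E e^{S^2/(4\bar Q)}\le(e^{C_1}\E\bar Q^{1/2})^{1/2}\le C$. Finally, $\bar Q\le C(1\vee Q)$.
\end{proof}

Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$. Given $\mathcal F_{j-1}$-measurable query points $y_j$, let $g_j=g(y_j,z_j)$ and $s_j=(n-j)/N$. Define the sample-level statistics
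\[
\bar M_n=e^{-rn/N}M_0+\sum_{j\le n}e^{-rs_j}g_j,\qquad\bar V_n=e^{-n/N}V_0+\sum_{j\le n}e^{-s_j}g_j^2,\qquad\bar U_n=\Psi(\bar M_n,\bar V_n).
\]
Since $e^{-rt}|M_0|\le K(1\vee\sqrt{e^{-t}V_0})$, the initial state adds at most a constant to each ratio below. By Lemma~\ref{lem:sn}, every coordinate of $\bar U_n$ is sub-Gaussian.

\begin{lemma}[Batching]\label{lem:batch}
Consider a run with batch size $B=hN$, and let $y_j=x_{l-1}$ for $j\in I_l$. In each coordinate, $\Psi(M_k,V_k)$ is sub-Gaussian, and
\[
\E|\Psi(M_k,V_k)-\bar U_n|^2\le CR^2h\qquad\text{for all }n\in I_k .
\]
\end{lemma}

\begin{proof}
Given the earlier batches, the gradients in a batch are i.i.d. Under this conditional law, the batch contains an outlier with probability at most $Ch$. The sum $S$ of the $p_j$ over any fixed subset of the batch satisfies $|\E S|\le Ch$ and $\E S^2\le Ch$. Since $|\tau(S)-S|\le S^2$, the conditional mean and second moment of $\tau(G_l)$ are $O(h)$. Lemma~\ref{lem:sn}, applied to $(G_l)$ with $1/h$ in place of $N$, shows that $\Psi(M_k,V_k)$ is sub-Gaussian.

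For $j\in I_l$, let $\tilde s_j=(k-l)h$ and $\omega_j=e^{-\tilde s_j}$. Put $\tilde V=e^{-kh}V_0+\sum_{j\le kB}\omega_jg_j^2$. By Lemma~\ref{lem:sn}, $\Psi(M_k,\tilde V)$ is sub-Gaussian too.

\emph{Step 1: cross terms.} Write $j\sim j'$ for ordered pairs of distinct indices in a common batch $I_l$ with $l\le k$. Then $V_k-\tilde V=E_1+2E_2+E_3$, where
\[
E_1=\sum_{j\sim j'}\omega_jp_jp_{j'},\qquad E_2=\sum_{j\sim j'}\omega_jo_jp_{j'},\qquad E_3=\sum_{j\sim j'}\omega_jo_jo_{j'} .
\]
In one batch, $\sum_{j\ne j'}p_jp_{j'}$ has conditional mean in $[0,Ch^2]$. Its conditional second moment is at most
\[
2B^2(\E p^2)^2+4B^3\,\E p^2\,(\E p)^2+B^4(\E p)^4\le Ch^2 .
\]
Since $\sum_le^{-(k-l)h}\le C/h$, orthogonality of martingale increments gives $\E E_1^2\le Ch$.

Let $S_j=\sum_{j':j'\sim j}p_{j'}$ and $\nu_j=\sum_{j':j'\sim j}\one_{j'}$. Both are conditionally independent of $g_j$. By Cauchy--Schwarz, $E_2^2\le\tilde V\sum_j\omega_j\one_jS_j^2$, so $\E[E_2^2/(1\vee\tilde V)]\le Ch$.

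Finally, $|E_3|\le\sum_j\omega_jg_j^2\nu_j$. As the $\nu_j$ are integers, Eq.~\eqref{eq:log} gives
\[
\E\min(1,|E_3|)\le\sum_j\E\big[\nu_j\min(1,\omega_jg_j^2)\big]\le Ch\sum_j\frac1{N(1+\tilde s_j)^2}\le Ch .
\]
Thus $Y=\min(1,|V_k-\tilde V|/(1\vee\tilde V))$ satisfies $\E Y^2\le Ch$. By Eqs.~\eqref{eq:ZY}, \eqref{eq:D} and~\eqref{eq:ratio},
\[
\E|\Psi(M_k,V_k)-\Psi(M_k,\tilde V)|^2\le CR^2h .
\]

\emph{Step 2: weights.} Let $\mathcal E$ be the event that some $g_j$ with $n<j\le kB$ is an outlier. Since $\PP(\mathcal E)\le Ch$, Eq.~\eqref{eq:ZY} shows that $\mathcal E$ contributes at most $CR^2h$ to $\E|\Psi(M_k,\tilde V)-\bar U_n|^2$.

For $j\le n$ we have $|\tilde s_j-s_j|\le h$, and also $|kh-n/N|\le h$. Corresponding weights therefore differ by deterministic factors $1+O(h)$. Apply Lemma~\ref{lem:sn} to the differences of the weights, divided by $Ch$. Outside $\mathcal E$ we obtain, with $Z$ sub-Gaussian,
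\[
|M_k-\bar M_n|\le Ch|Z|\,D(\bar V_n)+\Big|\sum_{n<j\le kB}p_j\Big|,\qquad|\tilde V-\bar V_n|\le Ch\bar V_n+\sum_{n<j\le kB}p_j^2 .
\]
The first sum has second moment $O(h)$, and the second has mean $O(h)$. Eqs.~\eqref{eq:ZY}, \eqref{eq:D} and~\eqref{eq:ratio} again give a contribution of at most $CR^2h$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
For two predictable sequences of query points and the same initial state,
\[
\|\bar U_n-\bar U_n'\|\le CR\,\delta+C\sqrt h,\qquad\text{where }\delta=\max_{j\le n}\|y_j-y_j'\| .
\]
\end{lemma}

\begin{proof}
In one coordinate, let $D_*=D(\bar V_n)\vee D(\bar V_n')$ and $Y=D_*^{-1}(\sum_je^{-s_j}(g_j-g_j')^2)^{1/2}$. Then $Y\le2$ and $|D(\bar V_n)-D(\bar V_n')|\le YD_*$. With $u_j=|g_j|\vee|g_j'|$, we have $D_*\ge1\vee e^{-s_j/2}u_j$. Eq.~\eqref{eq:log} gives
\[
\frac{e^{-s_j/2}|g_j-g_j'|}{D_*}\le\frac{|g_j-g_j'|}{u_j}\min(1,e^{-s_j/2}u_j)\le\frac{4\varrho(g_j,g_j')}{1+s_j}.
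\]
Square, sum over $j$ and over coordinates, and use Assumption~\ref{ass:g}. This gives $\|Y\|\le C\delta$.

Next, $|o_j-o_j'|\le|g_j-g_j'|(\one_j+\one_j')$. By Cauchy--Schwarz,
\[
\Big|\sum_je^{-rs_j}(o_j-o_j')\Big|\le(Z^{\rm out}+Z'^{\,\rm out})\,YD_* .
\]
Eq.~\eqref{eq:ratio} now gives, in each coordinate and with $Z$ sub-Gaussian,
\[
|\bar U_n-\bar U_n'|\le\Big|\sum_je^{-rs_j}(p_j-p_j')\Big|+ZY .
\]
Assumption~\ref{ass:g} gives $\|\E[p_j-p_j'\mid\mathcal F_{j-1}]\|\le K\delta/N$ and $\|p_j-p_j'\|^2\le C\delta^2/N$. Splitting the sum into its compensator and a martingale shows that its norm is at most $C\delta$. For the last term, apply Eq.~\eqref{eq:ZY} in each coordinate and average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

\emph{Removing the floor.} We claim that $\|U_k-\Psi(M_k,V_k)\|\le C\sqrt h$ for $k\le\lceil T/h\rceil$. In case (a) of Assumption~\ref{ass:run}, the two are equal. In case (b), they differ only if $V_k<1$, which requires $kh>1$. Consider the last $\lceil1/h\rceil$ batches, whose weights in $V_k$ are at least $1/e$. By Azuma's inequality, at least a quarter of them have $G_l^2\ge16h$, except with probability $e^{-1/(8h)}$. In that event $V_k\ge4/e>1$. Cauchy--Schwarz gives $|U_k|\le C/\sqrt h$ surely. The claim follows because $h^{-1}e^{-1/(8h)}\le Ch$.

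Together with Lemma~\ref{lem:batch}, this gives
\begin{equation}\label{eq:cons}
\|U_k\|\le C,\qquad\|U_k-\bar U_n\|\le CR\sqrt h\quad(n\in I_k).
\end{equation}
The same bounds hold for batch size $B'$, because $h\log(e/h)$ is increasing on $(0,1]$.

\emph{Closing the loop.} From $\|x_k\|\le(1+\lambda\gamma_k)\|x_{k-1}\|+C\gamma_k$ we get $\|x_k\|\le C$. So in both runs $\|X_t-X_u\|\le C\sqrt h$ whenever $|t-u|\le h$.

Let $e(t)$ be the left side of Eq.~\eqref{eq:main} with $t$ in place of $T$. It is finite by Minkowski's inequality. Fix $s\in(0,T]$ and put $n=\lceil Ns\rceil$. In each run, sample $n$ belongs to the batch used in the integrand at time $s$. For $j\le n$, each run queries sample $j$ at its own position at some time in $[j/N-h,(j-1)/N]$, and this time is smaller than $s$. Hence $\|y_j-y_j'\|\le e(s)+C\sqrt h$. The weight decay terms at time $s$ are $\lambda y_n$ and $\lambda y_n'$. Minkowski's inequality, Eq.~\eqref{eq:cons} and Lemma~\ref{lem:stab} give
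\[
e(t)\le CR\int_0^t\gamma(s)\big(e(s)+\sqrt h\big)\,ds .
\]
By Gr\"onwall's inequality, $e(T)\le\sqrt h\,e^{CKR}$, which is Eq.~\eqref{eq:main}.

\emph{Optimality.} Let $d=1$ and $g(x,z)=z\in\{0,1\}$ with $\PP(z=1)=1/N$. Take $\epsilon_0=\gamma=1$, $T=2$, $\lambda=0$, the zero initial state, $B'=1$ and $B\ge2$. With probability at least $ch$, exactly two of the first $3N$ samples equal $1$, and they share a batch that ends by time $1$. At time $s$ after this batch, the two update directions are
\[
\frac{2e^{-rs}}{\sqrt{1+4e^{-s}}}+O(h)\qquad\text{and}\qquad\frac{2e^{-rs}}{\sqrt{1+2e^{-s}}}+O(h).
\]
For small $h$ this gives $|X_2^B-X_2^{1}|\ge c$ on that event. Hence $e(2)\ge c'\sqrt h$. \qed

\subsection{Proof of Lemma~\ref{lem:ex}}

(a) The first and third inequalities are immediate. The second follows from $|a-\tau(a)|\le a^2$. For the fourth, Cauchy--Schwarz gives $N\E|o-o'|\le(2K)^{1/2}(N\E|g-g'|^2)^{1/2}$ in each coordinate.

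(b) In one coordinate write $g=u+s\xi$, where $|u|\le K/N\le\frac12$ and $s\in[1/K,K]$. The first inequality follows from $\log(1+|g|)\le|u|+K\log(1+|\xi|)$.

If $|\xi|>K$, then $|g|\ge|\xi|/(2K)$. Since $\log(1+t)/t$ decreases from $1$, for all $\xi$ we get
\[
\varrho(g,g')\le|u-u'|+C|s-s'|\log(1+|\xi|).
\]
This gives the third inequality.

The function $\tau(u+s\xi)-u-s\tau(\xi)$ vanishes for $|\xi|\le1/(2K)$, and $\PP(|\xi|>1/(2K))\le C/N$. It is bounded by $C$. It is also $C$-Lipschitz in $(u,s)$, because $|u+s\xi|\le1$ forces $|\xi|\le2K$. So $N\E\tau(g)$ equals $b+sN\E\tau(\xi)$ plus a function of $(u,s)$ that is bounded by $C$ and $C$-Lipschitz. This gives the other two inequalities. \qed

\section{Formal derivation -- jump SDE}

We use four standard facts from \citet{js}; see also \citet{kp}. Convergence is in law in the Skorokhod topology, and P-UT stands for predictable uniform tightness.
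\begin{enumerate}
\item[(F1)] If the row sums of a row-wise i.i.d.\ array converge to $L_1$, then the partial sum processes converge to $L$, and their truncated drifts converge (Sections VII.2--3).
\item[(F2)] A convergent sequence of semimartingales is P-UT if the total variations of the truncated drifts are tight. Processes with tight total variations are also P-UT (Section VI.6).
\item[(F3)] If $S^N\to S$ and $(S^N)$ is P-UT, then $(S^N,[S^N,S^N])\to(S,[S,S])$ (Theorem VI.6.26).
\item[(F4)] Let $F$ be locally Lipschitz with linear growth. Then $dZ=F(Z_-)\,dY$ has a unique solution for each semimartingale $Y$ and each initial point. If $Y^N\to Y$ and $(Y^N)$ is P-UT, then $(Y^N,Z^N)\to(Y,Z)$ (Theorem IX.6.9).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
Up to time $T+1$, both Eq.~\eqref{eq:norm} and Eq.~\eqref{eq:sde} keep $V+\epsilon_0^2$ above a fixed $c>0$. We may therefore replace it by $(V+\epsilon_0^2)\vee c$. All coefficients are then locally Lipschitz with linear growth, and (F4) gives existence and uniqueness.

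\emph{Part 1.} Let $S_t^N=(h\lfloor t/h\rfloor,\sum_{j\le B\lfloor t/h\rfloor}\xi_j^N)$ and $S_t=(t,L_t)$. The batch sums form a row-wise i.i.d.\ array, and $B\lfloor1/h\rfloor/N\to1$. So $S^N\to S$ by (F1). Each coordinate of the truncated drift of $S^N$ is deterministic, monotone and convergent, so its total variation is bounded. By (F2) and (F3), $(S^N,[S^N,S^N])$ converges to $(S,[S,S])$ and is P-UT.

Let $Y^N$ consist of this pair and the three deterministic increasing functions
\[
(1-\beta_1)\lfloor t/h\rfloor,\qquad(1-\beta_2)\lfloor t/h\rfloor,\qquad\sum_{k\ge1:\,(k+1/2)h\le t}\gamma_k .
\]
These converge locally uniformly to $rt$, $t$ and $\int_0^t\gamma$. Hence $Y^N$ converges and is P-UT.

Update $(M,V)$ at the times $kh$, and update $x$ at the times $(k+\frac12)h$. Then $G_k=(b,\sigma)(x_{k-1})\,\Delta S^N_{kh}$. Each coordinate of $G_k^2$ is a linear function of $\Delta[S^N,S^N]_{kh}$ whose coefficients are bounded and Lipschitz in $x_{k-1}$. So Eq.~\eqref{eq:norm} is exactly an equation $dZ^N=F(Z^N_-)\,dY^N$, with $F$ independent of $N$. Its limit equation is Eq.~\eqref{eq:sde}, and (F4) applies. Since $X$ is continuous, the interpolated iterates converge in the uniform topology, jointly with $S^N$.

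\emph{Part 2.} Here $G_k=hb(x_{k-1})+\sigma(x_{k-1})(L_{kh}-L_{(k-1)h})$. So $X^B$ does not change if $(N,B)$ is replaced by $(nN,nB)$. By Lemma~\ref{lem:ex}(b), Theorem~\ref{thm:rule} applies with memory $nN$ and batch sizes $nB$ and $1$, with a constant independent of $n$.

Let $n\to\infty$. By Part 1, the run with batch size $1$ converges to $X$, jointly with its driver. The path $X^B$ is a continuous function of the values of that driver at finitely many times $kh$, and $L$ is almost surely continuous at these times. The pair of runs therefore converges in law to $(X^B,X)$. Fatou's lemma gives the bound.
\end{proof}

\section{Formal derivation -- stationary distribution}

\subsection{Proof of Theorem~\ref{thm:stat}}

Here constants may depend on all fixed data, but not on $\eta$ or on the time indices. We take $\eta$ small. ``Large $k$'' means that $k$ exceeds a threshold depending on $\eta$. If $\beta_2=0$, only the weights with index $0$ are kept.

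\paragraph{Step 1: freezing the iterate.}
On the Hilbert space $\ell^2(w)$, define
\[
\Phi(g)=\frac{\sum_ja_jg_j}{(\epsilon^2+\sum_jw_jg_j^2)^{1/2}} .
\]
Since $\sum a_j^2/w_j<\infty$, the numerator is a bounded linear functional. So $\Phi$ and its first two derivatives are bounded. In particular, $u_k=m_k/\sqrt{v_k+\epsilon^2}$ is bounded. Then $\theta|x_k|$ is bounded as well, and $|x_k-x_{k-1}|\le C\eta$.

Put $x_j=x_0$ for $j<0$, and let $\phi_k(x)=\Phi((Hx+\xi_{k-j})_{j\ge0})$ coordinate-wise. To pass from $\phi_k(x_{k-1})$ to $u_k$, replace $x_{k-1}$ by $x_{k-j-1}$ in entry $j$, and then set the entries with $j\ge k$ to zero. This gives
\[
|u_k-\phi_k(x_{k-1})|\le C\eta+C\min\big(1,\beta_2^{k/2}(1+|P_0|)\big).
\]
The vector $P_0$ is independent of the iterates, and $\E|P_0|^p<\infty$ by subadditivity. Hence, for large $k$,
\begin{equation}\label{eq:freeze}
\E\big[\,|u_k-\phi_k(x_{k-1})|\;\big|\;\xi_1,\xi_2,\dots\big]\le C\eta .
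\end{equation}

\paragraph{Step 2: the mean field.}
Coordinate $i$ of $F(x)=\E\phi_0(x)$ is an odd smooth function $F_i(\mu)$ of $\mu=(Hx)_i$. Differentiation gives
\[
F_i'(0)=\E\Big[\frac1{P_0}-\frac{(\sum a_j\xi_{-j})(\sum w_j\xi_{-j})}{P_0^3}\Big]_i=A_i,
\]
because the cross terms vanish by symmetry. Given the other noise variables, the $j$-th term of $\Phi$ is an odd increasing function of $\mu+\xi_{-j,i}$, strictly so for $j=0$. By symmetry, $F_i(\mu)>0$ for $\mu>0$. By dominated convergence, $F_i(\mu)\to1$ as $\mu\to\infty$. It follows that
\begin{equation}\label{eq:drift}
Hx\cdot F(x)\ge c\,|x|\min(|x|,1).
\end{equation}

\paragraph{Step 3: averaging.}
Let $\mathcal W(x)=\exp\sqrt{1+f(x)/\eta}$. Then $\log\mathcal W$ is $C/\sqrt\eta$-Lipschitz, and $|\nabla^2\mathcal W|\le C\mathcal W/\eta$.

Let $\Theta(x)$ be an entry of $\phi_k(x)$, of $\nabla\phi_k(0)$, or of $\zeta_k\zeta_k^\top$. The norm $\|\Theta\|_*=\sup|\Theta|+\sup|\nabla\Theta|$ is bounded. For $\zeta_k$ this follows from $|\xi_{k,i}|/P_{k+j,i}\le w_j^{-1/2}$. For $\ell\ge1$, changing $\xi_{k-\ell}$ by $y$ changes $\Theta$ by at most $C\beta_2^{\ell/2}|y|$ in this norm.

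Let $\chi$ satisfy $|\chi|+|\nabla\chi|\le\omega\mathcal W$ for a constant $\omega$. Let $Y$ be a function of $\xi_1,\dots,\xi_{k_0}$ with $|Y|\le1$, where $0\le k_0<k$. Write $\bar\Theta(x)=\E\Theta(x)$. We claim that, for some fixed $\rho<1$,
\begin{equation}\label{eq:avg}
\big|\E\big[Y\chi(x_{k-1})\,(\Theta-\bar\Theta)(x_{k-1})\big]\big|\le C\omega\,(\eta+\rho^{k-k_0})\,\E\mathcal W(x_{k-1}).
\end{equation}

To prove this, let $\Theta_\ell=\E[\Theta\mid\xi_j,\,j\ge k-\ell]$ for $\ell\ge0$, let $\Theta_{-1}=\bar\Theta$, and let $\Delta_\ell=\Theta_\ell-\Theta_{\ell-1}$. Then $\Theta-\bar\Theta=\sum_{\ell\ge0}\Delta_\ell$ by martingale convergence. Resampling $\xi_{k-\ell}$ and using $\min(1,t)\le t^p$ gives $\E\|\Delta_\ell\|_*\le C\beta_2^{p\ell/2}$.

The random function $\Delta_\ell$ is centered and independent of $(\xi_j)_{j<k-\ell}$. For $\ell<k-k_0$, we therefore have $\E[Y(\chi\Delta_\ell)(x_{k-\ell-1})]=0$. The points $x_{k-1}$ and $x_{k-\ell-1}$ are at most $C\eta\ell$ apart, and $\mathcal W$ varies by a factor of at most $e^{C\sqrt\eta\ell}$ between them. Using independence once more,
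\[
|\E[Y(\chi\Delta_\ell)(x_{k-1})]|\le C\omega\,\eta\ell\,e^{2C\sqrt\eta\ell}\beta_2^{p\ell/2}\,\E\mathcal W(x_{k-1}).
\]
For $\ell\ge k-k_0$, the same bound holds without the factor $\eta\ell$. Summing over $\ell$ proves Eq.~\eqref{eq:avg}.

\paragraph{Step 4: moments.}
Expand $\mathcal W(x_k)$ around $x_{k-1}$. Use $x\cdot\nabla\mathcal W\ge0$, Eq.~\eqref{eq:freeze}, and Eq.~\eqref{eq:avg} with $Y=1$, $k_0=0$ and $\omega=C/\eta$. For large $k$ this gives
\[
\E\mathcal W(x_k)\le(1+C_2\eta)\,\E\mathcal W(x_{k-1})-\eta\,\E(\nabla\mathcal W\cdot F)(x_{k-1}).
\]
By Eq.~\eqref{eq:drift}, $\nabla\mathcal W\cdot F\ge0$ everywhere. Moreover, $\nabla\mathcal W\cdot F\ge c\Lambda\mathcal W$ when $|x|\ge\Lambda\sqrt\eta$ and $1\le\Lambda\le\eta^{-1/2}$. Fix $\Lambda$ with $c\Lambda\ge C_2+1$. Since $\mathcal W\le C$ for $|x|<\Lambda\sqrt\eta$, we get
\[
\E\mathcal W(x_k)\le(1-\eta)\E\mathcal W(x_{k-1})+C\eta .
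\]
So $\E\mathcal W(x_k)\le C$ for large $k$, and all moments of $x_k/\sqrt\eta$ are bounded.

\paragraph{Step 5: the limit.}
We use a martingale--coboundary decomposition \citep{gordin}. Let
\[
Q_k=\sum_{j\ge0}\sum_{l\ge1}a_{j+l}\frac{\xi_{k-j}}{P_{k+l}} .
\]
It is bounded because $\sum_nna_n/\sqrt{w_n}<\infty$, and it satisfies $\phi_k(0)=\zeta_k+Q_{k-1}-Q_k$. Put $y_k=(x_k-\eta Q_k)/\sqrt\eta$ and $J_k=\nabla\phi_k(0)+\theta I$. Then $J:=\E J_k=AH+\theta I$. By Eq.~\eqref{eq:freeze} and Step 4,
\[
y_k=y_{k-1}-\sqrt\eta\,\zeta_k-\eta J_ky_{k-1}+O_{L^1}(\eta^{3/2}).
\]

Take $Y$ as in Step 3 and let $\varphi_k(t)=\E[Ye^{it\cdot y_k}]$. Flipping the sign of $\xi_k$ flips $\zeta_k$ and leaves $Y$ and $y_{k-1}$ unchanged. So $\E[Ye^{it\cdot y_{k-1}}\zeta_k]=0$. For bounded $t$, Taylor's formula gives
\[
\varphi_k(t)=\E\Big[Ye^{it\cdot y_{k-1}}\Big(1-i\eta\,t\cdot J_ky_{k-1}-\frac\eta2(t\cdot\zeta_k)^2\Big)\Big]+O(\eta^{3/2}|t|).
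\]
In the two terms of order $\eta$, we may exchange $y_{k-1}$ and $x_{k-1}/\sqrt\eta$ at a cost of $O(\eta^{3/2}|t|)$. Eq.~\eqref{eq:avg} with $\omega=C/\sqrt\eta$ then replaces $J_k$ by $J$ and $\zeta_k\zeta_k^\top$ by $\Gamma$. For large $k>k_0$, we obtain
\begin{equation}\label{eq:cf}
\varphi_k(t)=e^{-\eta t^\top\Gamma t/2}\,\varphi_{k-1}\big((I-\eta J^\top)t\big)+O\big(\sqrt\eta\,(\eta+\rho^{k-k_0})|t|\big).
\end{equation}

The matrix $J$ is similar to the positive definite matrix $A^{1/2}HA^{1/2}+\theta I$. Hence $|(I-\eta J^\top)^jt|\le Ce^{-c\eta j}|t|$, and the errors sum to $O(\sqrt\eta)$ when Eq.~\eqref{eq:cf} is iterated. With $Y=1$, as $k\to\infty$ and then $\eta\to0$, the function $\varphi_k$ approaches $\exp(-t^\top\Sigma_\infty t/2)$ locally uniformly, where
\[
\Sigma_\infty=\int_0^\infty e^{-Js}\Gamma e^{-J^\top s}ds .
\]
This is the characteristic function of $Z_0$.

For general $Y$ and large $k_0$, iterate Eq.~\eqref{eq:cf} from $k=k_0+s/\eta+O(1)$ down to $k_0$. This gives
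\[
\varphi_k(t)=\exp\Big(-\frac12\int_0^st^\top e^{-Ju}\Gamma e^{-J^\top u}t\,du\Big)\varphi_{k_0}(e^{-J^\top s}t)+o(1),
\]
which is the transition law of $Z$. Take $Y$ to be a product of complex exponentials of earlier rescaled iterates, and use induction on $n$. This gives the finite-dimensional distributions. Step 4 extends the convergence to test functions of polynomial growth.

For $\theta=0$ we have $AH\Sigma_\infty+\Sigma_\infty HA=\Gamma$. Multiplying by $A^{-1}$ and taking traces gives $2\tr(H\Sigma_\infty)=\tr(A^{-1}\Gamma)$, which is the formula for the loss. \qed

\medskip
For preconditioned SGD with noise covariance $\Sigma$, the covariance recursion leads to the same equation with $A\Sigma A$ in place of $\Gamma$. This gives the stated value of $\mathcal L_{\rm SGD}$.

\subsection{Proof of Theorem~\ref{thm:eff}}

We work in one coordinate.

\begin{lemma}\label{lem:re}
Let $b_j\ge0$ with $b_j/w_j$ non-increasing. Let $\psi\ge0$ be non-increasing and bounded, with $v\psi(v)$ bounded. Then
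\[
\E\Big[\psi(\bar v_0)\sum_jb_j\xi_{-j}^2\Big]\le\Big(\sum_jb_j\Big)\,\E[\bar v_0\psi(\bar v_0)].
\]
\end{lemma}

\begin{proof}
Fix $s,t>0$. Since $\bar v_{-\ell}$ and $\bar v_0$ have the same law and $\psi$ is non-increasing,
\begin{align*}
\PP(\bar v_{-\ell}>s,\ \psi(\bar v_0)>t)&\ge\big(\PP(\bar v_0>s)+\PP(\psi(\bar v_0)>t)-1\big)_+\\
&=\PP(\bar v_0>s,\ \psi(\bar v_0)>t).
\end{align*}
Integrating over $s$ and $t$ gives the Hardy--Littlewood inequality $\E[\bar v_{-\ell}\psi(\bar v_0)]\ge\E[\bar v_0\psi(\bar v_0)]=:q$.

Let $q_j=\E[w_j\xi_{-j}^2\psi(\bar v_0)]$. Then $\sum_jq_j=q$, and
\[
\sum_{j\ge\ell}q_j=\beta_2^\ell\,\E[\bar v_{-\ell}\psi(\bar v_0)]\ge\beta_2^\ell q .
\]
So $\sum_{j<\ell}q_j\le q\sum_{j<\ell}w_j$ for every $\ell$. Abel summation against $b_j/w_j$ finishes the proof.
\end{proof}

Apply Jensen's inequality and stationarity, and then Lemma~\ref{lem:re} with $b_j=a_j$ and $\psi(v)=1/(v+\epsilon^2)$. This is allowed because $\beta_1\le\beta_2$. We get
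\begin{equation}\label{eq:Gam}
\Gamma\le\sum_ja_j\,\E\frac{\xi_0^2}{P_j^2}=\E\frac{\sum_ja_j\xi_{-j}^2}{P_0^2}\le\E\frac{\bar v_0}{\bar v_0+\epsilon^2}\le1 .
\end{equation}
Next take $b_j=a_jw_j$, whose sum is $1-\kappa$, and $\psi(v)=(v+\epsilon^2)^{-3/2}$. This gives
\begin{equation}\label{eq:A}
\E\frac1{P_0}\ \ge\ A\ \ge\ \E\frac1{P_0}-(1-\kappa)\,\E\frac{\bar v_0}{P_0^3}\ \ge\ \kappa\,\E\frac1{P_0}.
\end{equation}
There is nothing to prove if $\sigma=\infty$. Otherwise $\E\bar v_0=\sigma^2$, and Jensen's inequality gives $\Gamma\le\sigma^2/(\sigma^2+\epsilon^2)$ and $A\ge\kappa/\sqrt{\sigma^2+\epsilon^2}$. Hence $\Gamma/A\le A\sigma^2/\kappa^2$, and we sum over the coordinates.

If $\xi=\pm1$, then $\Gamma=1/(1+\epsilon^2)$ and $A=(\kappa+\epsilon^2)/(1+\epsilon^2)^{3/2}$. So $\Gamma/A^2\to\kappa^{-2}$ as $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

We work in one coordinate. By homogeneity, we may assume that the batch noise has scale $1$. In this proof $h=1-\beta_2\le\frac12$, $\varsigma=\sigma_{\rm eff}=h^{1/2-1/\alpha}$, and constants depend only on $\alpha$. A symmetric stable law has a bounded density, and $\PP(|\xi|>u)\sim cu^{-\alpha}$. It follows that, for all $t,y>0$ and all large $u$,
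\[
\E\min(1,t\xi^2)\le Ct^{\alpha/2},\qquad\PP(|\xi|<1/y)\le(1+y^\alpha)^{-c},\qquad\PP(u\le|\xi|\le2u)\ge cu^{-\alpha}.
\]

\emph{Lower bound on $A$.} We have $\sum_jw_j^{\alpha/2}\le Ch^{\alpha/2-1}=C\varsigma^\alpha$. By subadditivity,
\[
\E\min\big(1,\bar v_0/(\Lambda\varsigma^2)\big)\le C\Lambda^{-\alpha/2}.
\]
So $\PP(\bar v_0\le\Lambda\varsigma^2)\ge\frac12$ for a constant $\Lambda$. Since $\epsilon\le\varsigma$ and $\kappa\ge\beta_2\ge\frac12$, Eq.~\eqref{eq:A} gives $A\ge c/\varsigma$.

\emph{Upper bound on $A$.} Let $n=\lfloor1/h\rfloor$. Then $w_j\ge h/4$ for $j<n$. For small $h$,
\[
A\le\frac2{\sqrt h}\,\E\frac1{\max_{j<n}|\xi_{-j}|}\le\frac2{\sqrt h}\int_0^\infty(1+y^\alpha)^{-cn}dy\le\frac{Cn^{-1/\alpha}}{\sqrt h}\le\frac C\varsigma .
\]

\emph{Bounds on $\Gamma$.} Eq.~\eqref{eq:Gam} gives $\Gamma\le1$. The event $h^{-1/\alpha}\le|\xi_0|\le2h^{-1/\alpha}$ has probability at least $ch$. On it, $w_j\xi_0^2\le4\varsigma^2$ for all $j$. The variable $\bar v_j-w_j\xi_0^2$ is independent of $\xi_0$, and it is at most $\Lambda\varsigma^2$ with probability at least $\frac12$. On the event, we therefore have $\E[1/P_j\mid\xi_0]\ge c/\varsigma$ for all $j$. Conditional Jensen gives $\Gamma\ge ch\cdot h^{-2/\alpha}/\varsigma^2=c$.

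The three displayed relations follow by substitution. The last claim follows from the second and third of them, because $2/\alpha-1\ne0$. \qed

\section{Limitations}\label{app:lim}

Theorems~\ref{thm:rule} and~\ref{thm:sde} concern a bounded total learning rate $\int\gamma$ and a fixed ratio $r$, so they do not cover RMSprop. Like the results of \citet{malladi}, they require the signal over one memory length to be at most comparable to the denominator. Some such condition is needed: for a constant noiseless gradient and $\epsilon=0$, the ratio $U_k$ settles at order $h^{-1/2}$.

The proof of Theorem~\ref{thm:rule} uses only the properties in Eq.~\eqref{eq:D}, which also hold for $D(V)=(\sqrt V\vee1)+\epsilon_0$. The theorem thus covers the convention $\sqrt v+\epsilon$ when $e^{-T-1}V_0\ge1$ or when case (b) of Assumption~\ref{ass:run} holds. We do not analyze bias correction separately, although its profile $\sqrt{1-e^{-t}}/(1-e^{-rt})$ is an admissible factor in $\gamma$.

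Theorems~\ref{thm:stat}--\ref{thm:stable} assume a quadratic loss and additive symmetric noise, and they take $\eta\to0$ at fixed $\beta_1,\beta_2$. We report no experiments.

\end{document}
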